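# A Short Proof of First-Order Rewritability for Acyclic Epistemic Policies in DL-Lite$_\mathcal{R}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main tractability theorem of Cima, Lembo, Marconi, Rosati and Savo on Controlled Query Evaluation through epistemic dependencies. For DL-Lite$_\mathcal{R}$ ontologies and policies acyclic for the TBox, the theorem states that entailment of Boolean unions of conjunctive queries is first-order rewritable, both under all optimal CQ-censors and under their intersection. Both problems are therefore in $\mathrm{AC}^0$ in data complexity. The key observation is that, when an optimal censor omits a query, a single chain of dependencies explains the omission. This removes the need for query rewriting under existential rules. It also replaces an exponential bound on the witnesses of non-entailment with a tight bound, linear in the number of dependencies.

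## 1 Introduction

In Controlled Query Evaluation (CQE), a *censor* selects which consequences of an ontology may be revealed without violating a data protection policy. Lembo et al. [2019] studied reasoning over all optimal censors for policies made of denials. Cima et al. [2024] extended this setting to *epistemic dependencies* (EDs), such as

$$\forall x\,\big(K\,\exists y\,\mathsf{salary}(x,y)\rightarrow K\,\mathsf{Official}(x)\big).$$

This rule lets the system reveal that a person draws a salary only if it also reveals that the person is a public official.

Cima et al. consider entailment under every optimal censor (*SC-entailment*) and under the intersection of these censors (*IC-entailment*). For DL-Lite$_\mathcal{R}$ ontologies, both are intractable in general. Their main positive result (Lemmas 8–9 and Theorems 6–7 in the arXiv version) is that both become first-order rewritable for *acyclic* policies. This is the result we reprove.

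The difficulty is to show that non-entailment has a witness, called a *clash*, whose size does not depend on the data. The original proof translates the policy and the TBox into existential rules and runs the rewriting algorithm of König et al. [2015] on every ED body. It then establishes termination, bounds the output, and relates the rewritten policy to censors through the chase of those rules. The resulting bound is $m\cdot k^h$, for a query with $m$ disjuncts and a policy with $h$ EDs whose queries have at most $k$ atoms.

We replace all these steps with a direct use of optimality. Adding an omitted consequence to an optimal censor violates some ED. The head of that ED is again an omitted query, so we can repeat the step with the *same* censor, until we reach a query that the ontology does not entail. Each step uses at most $k-1$ atoms of the censor, and acyclicity allows at most $h$ steps. For DL-Lite$_\mathcal{R}$ ontologies and acyclic policies, this gives:

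- clashes with at most $m\cdot h\cdot(k-1)$ atoms, a bound that is attained (Section 4.1);
- computable first-order rewritings of SC- and IC-entailment for all Boolean unions of conjunctive queries, over ABoxes that may contain labeled nulls (Section 4.2).

The new ingredient is the chain argument of Lemma 3. The plan of enumerating small clashes, the closure test of Lemma 2, and the reduction of IC- to SC-entailment are due to Cima et al. [2024]; we prove them in the form needed here. Testing maximality by adding one element is familiar from database repair checking [Chomicki and Marcinkowski, 2005]. In that setting, Marconi and Rosati [2024] treat acyclic dependencies and use an analogue of the closure test. Our proof relies only on standard facts about ordinary query answering.

## 2 Preliminaries

We use first-order logic (FO) with unary and binary predicates. Equality occurs only in rewritings. Entailment is defined under standard names: every model has as its domain the countably infinite set $\Gamma_I$ of constants.

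A *conjunctive query* (CQ) is an existentially quantified non-empty conjunction of atoms, possibly with constants and free variables, or the false query $\bot$. A *BCQ* is a CQ without free variables, and a *BUCQ* is a finite disjunction of BCQs. We identify queries that differ only in the names of bound variables. A *subquery* of a BCQ keeps a non-empty subset of its atoms. We write $\mathit{Len}(p)$ for the number of atoms of $p$, counting $\bot$ as one. For a finite set $W$ of BCQs, $\mathit{Len}(W)$ is the sum of the lengths of its members.

A DL-Lite$_\mathcal{R}$ *TBox* $\mathcal T$ consists of finitely many inclusions $B\sqsubseteq B'$, $R\sqsubseteq R'$ and disjointness axioms $B\sqsubseteq\neg B'$, $R\sqsubseteq\neg R'$. Here $R,R'$ are binary predicates or their inverses, and $B,B'$ are unary predicates or projections $\exists R$. There is a *T-edge* from the predicate on the left of each inclusion to the predicate on its right. A predicate *leads to* another if there is a path of T-edges, possibly empty, from the first to the second.

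An *ABox* $\mathcal A$ is a finite set of atoms over constants and labeled nulls. We read it as one BCQ whose variables are the nulls, or as the empty theory if $\mathcal A=\emptyset$. The interpretation $\mathcal I_\mathcal A$ has all constants and nulls as its domain and makes exactly the atoms of $\mathcal A$ true. It also interprets an extra predicate $\mathit{Ind}$ as $\Gamma_I$.

**Proposition 1** [Calvanese et al., 2007]. *Satisfiability of DL-Lite$_\mathcal{R}$ ontologies is decidable. From $\mathcal T$ and a CQ $p(\vec x)$, one can compute a union of CQs $\mathit{PerfectRef}(p,\mathcal T)$, possibly with equalities, with the following property. Whenever $\mathcal T\cup\mathcal A$ is satisfiable and $\vec c$ is a tuple of constants, $\mathcal T\cup\mathcal A\models p(\vec c)$ iff $\mathit{PerfectRef}(p,\mathcal T)$ is true of $\vec c$ in $\mathcal I_\mathcal A$.*

Nulls are covered by treating them as fresh constants, and $\bot$ is rewritten to itself. The next property is also standard. We include its proof because we apply it to infinite sets.

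**Proposition 2.** *Let $S$ be a set of BCQs that mentions finitely many constants, with $\mathcal T\cup S$ satisfiable.*

*(a) If $\mathcal T\cup S$ entails a BUCQ, then it entails one of its disjuncts.*

*(b) If $\mathcal T\cup S$ entails a BCQ $p$, then $\mathcal T\cup F\models p$ for some set $F$ of subqueries of members of $S$ with $\mathit{Len}(F)\le\mathit{Len}(p)$. Moreover, every constant of $p$ occurs in $F$, and every predicate of $F$ leads to a predicate of $p$.*

*Proof.* Turn $S$ into a set of atoms, replacing the variables of each member with its own nulls. Build the usual canonical model by applying each inclusion once to each matching atom, old or new, with fresh nulls as existential witnesses. The result maps homomorphically into every model of $\mathcal T\cup S$. Since such a model exists, the result also satisfies the disjointness axioms. It becomes a model under standard names once its nulls are injectively renamed to constants outside $S$ and the query. Hence a BUCQ is entailed iff it holds in the canonical model, which gives (a).

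For (b), fix a match of $p$ in the canonical model. Every step of the construction has a single premise, so each matched atom can be traced back to a single atom of $S$. Let $F$ consist of these atoms, grouped according to the member of $S$ they come from. The traced steps can be performed starting from $F$, so $\mathcal T\cup F\models p$. These steps follow T-edges and introduce no constants. ∎

## 3 Framework

We recall the setting of Cima et al. [2024].

**Epistemic dependencies.** A *policy* $\mathcal P$ is a finite set of EDs

$$\forall\vec x_1,\vec x_2\,\big(K\,q_b(\vec x_1,\vec x_2)\rightarrow K\,q_h(\vec x_2)\big),$$

where the *body* $q_b$ and the *head* $q_h$ are CQs with the displayed free variables. Substituting constants for $\vec x_1,\vec x_2$ in the body and the head gives a pair $(b,p)$ of BCQs, called a *ground instance*. A theory *satisfies* $\mathcal P$ if, for every ground instance $(b,p)$ of an ED in $\mathcal P$, it entails $p$ whenever it entails $b$.

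For each ED, there is a *P-edge* from every predicate of its body to every predicate of its head. The policy is *acyclic for* $\mathcal T$ if no cycle of T-edges and P-edges contains a P-edge. Cycles of T-edges alone are allowed.

Write $\delta\prec\delta'$ if some predicate in the head of $\delta$ leads to some predicate in the body of $\delta'$. If $\mathcal P$ is acyclic for $\mathcal T$, then $\prec$ has no cycles, not even loops. Otherwise, P-edges would join the paths witnessing consecutive steps into a closed walk.

**CQ-censors.** A *CQE instance* is a triple $\mathcal E=\langle\mathcal T,\mathcal A,\mathcal P\rangle$ such that $\mathcal T\cup\mathcal A$ is satisfiable and $\mathcal T$ satisfies $\mathcal P$. Throughout, $\mathcal T$ is in DL-Lite$_\mathcal{R}$, and $\mathit{Cons}$ is the set of BCQs entailed by $\mathcal T\cup\mathcal A$. A *CQ-censor*, or simply *censor*, is a set $\mathcal C\subseteq\mathit{Cons}$ such that $\mathcal T\cup\mathcal C$ satisfies $\mathcal P$. It is *optimal* if it is maximal under inclusion.

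By Proposition 2(b), $\mathit{Cons}$ mentions only constants of $\mathcal A$. Thus Proposition 2 applies to every subset of $\mathit{Cons}$.

**Lemma 1.** *(a) Every censor is contained in an optimal one. In particular, optimal censors exist.*

*(b) An optimal censor $\mathcal C$ contains every BCQ entailed by $\mathcal T\cup\mathcal C$.*

*Proof.* The empty set is a censor. The union of a non-empty chain of censors is a censor, because by Proposition 2(b) any body that it entails with $\mathcal T$ is already entailed by one member with $\mathcal T$. Zorn's lemma gives (a). For (b), an entailed BCQ belongs to $\mathit{Cons}$, and adding it to $\mathcal C$ does not change the models of $\mathcal T\cup\mathcal C$. ∎

**Entailment.** Let $q=q_1\vee\dots\vee q_m$ be a BUCQ. We write $\mathcal E\models_{\mathrm{SC}}q$ if $\mathcal T\cup\mathcal C\models q$ for all optimal censors $\mathcal C$. We write $\mathcal E\models_{\mathrm{IC}}q$ if $\mathcal T\cup\mathcal C_{\mathit{int}}\models q$, where $\mathcal C_{\mathit{int}}$ is the intersection of the optimal censors.

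By Lemma 1(b), every optimal censor is closed under BCQ consequences with respect to $\mathcal T$, and hence so is $\mathcal C_{\mathit{int}}$. Proposition 2(a) therefore gives

$$\mathcal E\models_{\mathrm{SC}}q\iff\text{every optimal censor contains some }q_i,\tag{1}$$

$$\mathcal E\models_{\mathrm{IC}}q\iff\text{some }q_i\text{ belongs to }\mathcal C_{\mathit{int}}\iff\mathcal E\models_{\mathrm{SC}}q_i\text{ for some }i.\tag{2}$$

For $X\in\{\mathrm{SC},\mathrm{IC}\}$, an FO sentence $\varphi$ is a *first-order rewriting of $X$-entailment of $q$* for $\mathcal T$ and $\mathcal P$ if, for every CQE instance $\mathcal E=\langle\mathcal T,\mathcal A,\mathcal P\rangle$, we have $\mathcal E\models_X q$ iff $\varphi$ is true in $\mathcal I_\mathcal A$.

## 4 Algorithms and complexity results

Fix $\mathcal T$, $\mathcal P$ and $q=q_1\vee\dots\vee q_m$. Let $h$ be the number of EDs in $\mathcal P$, and let $k$ be the maximum length of their bodies, with $k=1$ if $\mathcal P=\emptyset$. Put

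$$\ell=m\cdot h\cdot(k-1).$$

### 4.1 Clashes

Let $\mathcal E=\langle\mathcal T,\mathcal A,\mathcal P\rangle$ be a CQE instance. We use a version of clashes for sets of queries.

**Definition 1.** A set $W$ of BCQs is *disclosable* if some optimal censor contains it. It is a *clash for $q$* if it is disclosable but none of the sets $W\cup\{q_i\}$ is. A clash may be empty.

For a finite set $W$ of BCQs, consider the finitely many ground instances that use only constants of $W$ and $\mathcal P$. Let $W^*$ be the least superset of $W$ such that, for each of these instances $(b,p)$, if $\mathcal T\cup W^*\models b$ then $p\in W^*$. This set is finite and does not depend on $\mathcal A$. By Proposition 1, it can be computed by adding heads one at a time.

**Lemma 2.** *A finite set $W$ of BCQs is disclosable iff $W^*\subseteq\mathit{Cons}$.*

*Proof.* By Lemma 1(b), an optimal censor containing $W$ contains each head added in the computation of $W^*$. So $W^*\subseteq\mathit{Cons}$ if $W$ is disclosable.

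Conversely, let $W^*\subseteq\mathit{Cons}$. By Proposition 2(b), a ground instance whose body is entailed by $\mathcal T\cup W^*$ uses only constants of $W$ and $\mathcal P$, so its head is in $W^*$. Thus $W^*$ is a censor, and Lemma 1(a) applies. ∎

The next lemma is the core of the proof, and the only step that uses acyclicity directly.

**Lemma 3.** *Let $\mathcal P$ be acyclic for $\mathcal T$, let $\mathcal C$ be an optimal censor, and let $p_0\notin\mathcal C$ be a BCQ. There is a set $W\subseteq\mathcal C$ over the predicates of $\mathcal T\cup\mathcal P$ such that $\mathit{Len}(W)\le h(k-1)$ and $W\cup\{p_0\}$ is not disclosable.*

*Proof.* We extend $p_0$ to a sequence $p_0,p_1,\dots$ of BCQs outside $\mathcal C$, stopping at the first one that is not in $\mathit{Cons}$.

Suppose $p_{j-1}\in\mathit{Cons}\setminus\mathcal C$. By optimality, $\mathcal C\cup\{p_{j-1}\}$ is not a censor. So some $\delta_j\in\mathcal P$ has a ground instance $(b_j,p_j)$ such that $\mathcal T\cup\mathcal C\cup\{p_{j-1}\}$ entails $b_j$ but not $p_j$. In particular, $\mathcal T\cup\mathcal C\not\models p_j$. Hence $p_j\notin\mathcal C$ and, since $\mathcal C$ is a censor, $\mathcal T\cup\mathcal C\not\models b_j$.

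Let $F$ be the set given by Proposition 2(b) for $\mathcal C\cup\{p_{j-1}\}$ and $b_j$, and put $W_j=F\cap\mathcal C$. The predicates of $F$ lead to predicates of $b_j$, so they occur in $\mathcal T\cup\mathcal P$. The set $F\setminus\mathcal C$ is non-empty, because $\mathcal T\cup\mathcal C\not\models b_j$. It consists of subqueries of $p_{j-1}$, because $\mathcal C$ contains the subqueries of its own members by Lemma 1(b). Therefore:

- (i) $\mathit{Len}(W_j)\le k-1$ and $\mathcal T\cup W_j\cup\{p_{j-1}\}\models b_j$;
- (ii) some predicate of $p_{j-1}$ leads to a predicate of $b_j$.

By (ii), $\delta_1\prec\delta_2\prec\cdots$, so these EDs are pairwise distinct. The sequence thus stops at some $p_n\notin\mathit{Cons}$ with $0\le n\le h$.

Let $W=W_1\cup\dots\cup W_n$, so that $\mathit{Len}(W)\le h(k-1)$. By (i) and Lemma 1(b), an optimal censor containing $W\cup\{p_0\}$ would contain $p_1,\dots,p_n$ in turn. This is impossible, since $p_n\notin\mathit{Cons}$. ∎

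**Lemma 4.** *Let $\mathcal P$ be acyclic for $\mathcal T$. Then $\mathcal E\not\models_{\mathrm{SC}}q$ iff there is a clash for $q$ of length at most $\ell$ over the predicates of $\mathcal T\cup\mathcal P$.*

*Proof.* An optimal censor containing a clash contains no $q_i$, so $\mathcal E\not\models_{\mathrm{SC}}q$ by (1). Conversely, if $\mathcal E\not\models_{\mathrm{SC}}q$, then some optimal censor $\mathcal C$ contains no $q_i$. Apply Lemma 3 to $\mathcal C$ and each $q_i$. The union of the $m$ resulting sets lies in $\mathcal C$ and is the required clash. ∎

The bound $\ell$ cannot be lowered.

**Example 1.** Let $m,h\ge1$, $k\ge2$ and $\mathcal T=\emptyset$. Let $\mathcal P$ consist of the EDs

$$\forall x\,\big(K(A_{j-1}(x)\wedge B_{j,1}(x)\wedge\dots\wedge B_{j,k-1}(x))\rightarrow K A_j(x)\big),\qquad 1\le j\le h.$$

Let $\mathcal A$ contain all atoms over these predicates and the constants $c_1,\dots,c_m$, except those with predicate $A_h$. Take $q=A_0(c_1)\vee\dots\vee A_0(c_m)$. By Lemma 2, the $\ell$ atoms $B_{j,r}(c_i)$ form a clash.

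Now let $W$ be a finite disclosable set in which some $B_{j,r}(c_i)$ does not occur. Then $(W\cup\{A_0(c_i)\})^*$ is contained in $W^*\cup\{A_t(c_i)\mid t<j\}\subseteq\mathit{Cons}$, so $W$ is not a clash. Every clash thus contains all $\ell$ of these atoms. ∎

### 4.2 First-order rewriting

It remains to express Lemma 4 as a sentence. Let $D$ be the set of constants of $\mathcal P$ and $q$, and choose distinct constants $a_1,\dots,a_{2\ell}$ outside $D$. A *pattern* is a set of BCQs of total length at most $\ell$ over the predicates of $\mathcal T\cup\mathcal P$ and the constants in $D\cup\{a_1,\dots,a_{2\ell}\}$. There are finitely many patterns, including the empty one.

For a finite set $V$ of BCQs over these constants, let

$$\mathit{Disc}_V=\bigwedge_{p\in V^*}\mathit{PerfectRef}(\hat p,\mathcal T),$$

where $\hat p$ is $p$ with each $a_j$ replaced by a new free variable $x_j$. For a pattern $W$, let $\vec x_W$ list the variables $x_j$ such that $a_j$ occurs in $W$. Let $\mathit{New}(\vec x_W)$ state that their values belong to $\mathit{Ind}$, are pairwise distinct, and differ from all constants in $D$. Empty conjunctions are true.

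**Definition 2.** With $W$ ranging over the patterns, let

$$\Psi(q)=\neg\bigvee_W\exists\vec x_W\Big(\mathit{New}(\vec x_W)\wedge\mathit{Disc}_W\wedge\bigwedge_{i=1}^m\neg\mathit{Disc}_{W\cup\{q_i\}}\Big).$$

This sentence is computable from $\mathcal T$, $\mathcal P$ and $q$.

**Theorem 1.** *Let $\mathcal T$ be a DL-Lite$_\mathcal{R}$ TBox, $\mathcal P$ a policy acyclic for $\mathcal T$, and $q=q_1\vee\dots\vee q_m$ a BUCQ. Then $\Psi(q)$ is a first-order rewriting of SC-entailment of $q$, and $\Psi(q_1)\vee\dots\vee\Psi(q_m)$ is a first-order rewriting of IC-entailment of $q$. Both problems are in $\mathrm{AC}^0$ in data complexity.*

*Proof.* The assignments satisfying $\mathit{New}(\vec x_W)$ are exactly those of the form $x_j\mapsto\pi(a_j)$, where $\pi$ is a permutation of $\Gamma_I$ fixing $D$ pointwise. Such a permutation leaves $\mathcal T$, $\mathcal P$ and $q$ unchanged, so $\pi(V^*)=(\pi V)^*$.

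Let $V$ be $W$ or some $W\cup\{q_i\}$. By Proposition 1, the assignment satisfies $\mathit{Disc}_V$ in $\mathcal I_\mathcal A$ iff $(\pi V)^*\subseteq\mathit{Cons}$. By Lemma 2, this holds iff $\pi V$ is disclosable. Hence the disjunct for $W$ is true iff some $\pi W$ is a clash for $q$.

Since $\ell$ atoms mention at most $2\ell$ constants, the sets $\pi W$ are exactly the sets of BCQs of length at most $\ell$ over the predicates of $\mathcal T\cup\mathcal P$. Lemma 4 now gives the claim for SC-entailment, and (2) gives it for IC-entailment.

Finally, all quantifiers can be restricted to the terms of $\mathcal A$. For $\vec x_W$, this holds because disclosable sets mention only constants of $\mathcal A$; the other quantifiers are those of CQs. Each problem thus amounts to evaluating a fixed FO sentence over a finite database, which is in $\mathrm{AC}^0$ [Abiteboul et al., 1995]. ∎

The inequalities in $\mathit{New}$ also correct a detail of the original construction.

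**Example 2.** Let $\mathcal T=\emptyset$ and $\mathcal A=\{A(c),B(c),G(o)\}$, and let $\mathcal P$ consist of

$$\forall x\,\big(K(A(x)\wedge B(x))\rightarrow K\bot\big),\qquad\forall x,y\,\big(K(A(x)\wedge B(y)\wedge G(o))\rightarrow K\bot\big).$$

No censor entails both $A(c)$ and $B(c)$, so $G(o)$ can be added to any censor and is SC-entailed. Without inequalities, the pattern $\{A(a_1)\wedge B(a_2)\}$ would be mistaken for a clash under $x_1=x_2=c$. This happens in Definition 9 of the arXiv version of [Cima et al., 2024], which computes closures with the free variables treated as new constants but then allows their values to coincide.

Some use of equality is in fact unavoidable. Adding $A(d)$ and $B(d)$ to $\mathcal A$, for a new constant $d$, creates the clash $\{A(c),B(d)\}$. Yet $d$ merely duplicates $c$, so an equality-free sentence mentioning neither constant cannot distinguish the two ABoxes. ∎

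## 5 Conclusions

For DL-Lite$_\mathcal{R}$ ontologies and acyclic policies, first-order rewritability of SC- and IC-entailment follows from one use of optimality for each step along a chain of dependencies. No analysis of the full derivations allowed by the policy is needed.

Since $\ell$ is polynomial in the size of the policy and the query, Definition 2 enumerates only singly exponentially many patterns. The bound $m\cdot k^h$ leads to a doubly exponential enumeration. Generating only the patterns that arise from the chains of Lemma 3 is a natural next step towards an implementation.

## References

- [Abiteboul et al., 1995] S. Abiteboul, R. Hull, and V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995.
- [Calvanese et al., 2007] D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, and R. Rosati. Tractable reasoning and efficient query answering in description logics: The DL-Lite family. *Journal of Automated Reasoning*, 39(3):385–429, 2007.
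- [Chomicki and Marcinkowski, 2005] J. Chomicki and J. Marcinkowski. Minimal-change integrity maintenance using tuple deletions. *Information and Computation*, 197(1–2):90–121, 2005.
- [Cima et al., 2024] G. Cima, D. Lembo, L. Marconi, R. Rosati, and D. F. Savo. Controlled query evaluation through epistemic dependencies. arXiv:2405.02458, 2024. Conference version: Enhancing controlled query evaluation through epistemic policies. In *Proc. of IJCAI*, pages 3307–3314, 2024.
- [König et al., 2015] M. König, M. Leclère, M.-L. Mugnier, and M. Thomazo. Sound, complete and minimal UCQ-rewriting for existential rules. *Semantic Web*, 6(5):451–475, 2015.
- [Lembo et al., 2019] D. Lembo, R. Rosati, and D. F. Savo. Revisiting controlled query evaluation in description logics. In *Proc. of IJCAI*, 2019.
- [Marconi and Rosati, 2024] L. Marconi and R. Rosati. Consistent query answering for existential rules with closed predicates. arXiv:2401.05743, 2024.
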